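# Brent's Principle Fails for the Storage-Time Product

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, ordering problems, storage-time product, parallel scheduling, spreading metrics.

## Abstract

We study the minimum storage-time product problem for $n$ unit-time tasks on $m$ processors. For makespan and for weighted completion time, the $m$-processor optimum is within a constant factor of $\mathrm{OPT}_1/m+\mathrm{OPT}_\infty$, where $\mathrm{OPT}_1$ and $\mathrm{OPT}_\infty$ are the optima for one processor and for unboundedly many. We show that this is false for the storage-time product. On some series-parallel task graphs, with a suitable $m$, the optimum exceeds this estimate by a factor of $\Omega(\log\log n/\log\log\log n)$. The same lower bound holds for the integrality gap of the natural spreading metric relaxation.

For every acyclic task graph and every $m$, we show that the factor is $O(\log n/\log\log n)$. This gives a randomized $O(\log^{3/2}n)$ approximation algorithm for any number of processors.

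Our examples belong to a restricted class of recursive programs, in which calls of equal depth are identical and have ample parallelism, and a constant fraction of the work is in the leaves. For this class we prove a nearly matching upper bound of $O(\log\log n)$.

## 1 Introduction

We consider what happens to the storage-time product of a computation when more processors become available. The computation is a directed acyclic graph of unit-time tasks. An arc of weight $w$ stands for $w$ units of storage, held from the step that runs its tail until the step that runs its head. The cost of a schedule is the storage held, summed over all steps. Rao and Richa [13] treat this as an ordering problem for a single processor. We write $\mathrm{OPT}_m$ for the least cost on $m$ processors.

Two things limit what extra processors can save. They cannot divide the cost by more than $m$, and they cannot shorten a chain of dependent tasks. Are these the only limits? That is, do we have

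$$\mathrm{OPT}_m=O(\mathrm{OPT}_1/m+\mathrm{OPT}_\infty)\,? \tag{1}$$

For running time, (1) is Brent's principle. For the storage-time product it would reduce the parallel problem to the sequential one, since $\mathrm{OPT}_\infty$ can be computed by linear programming.

We show that (1) is false. The two sides can differ by a factor of $\Omega(\log\log n/\log\log\log n)$, even for a fork-join program whose only storage is one unit per procedure call (Theorem 4.2). No bound on the length of the schedule is assumed.

We also show that (1) always holds with an extra factor of $O(\log n/\log\log n)$, and that a schedule achieving this can be built efficiently from the two extreme schedules (Theorem 5.2). For a class of recursive programs that contains our examples, we reduce the factor to $O(\log\log n)$ (Theorem 6.3). We do not determine the exact factor for general graphs.

### 1.1 Previous Work

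Ravi, Agrawal, and Klein [15] gave an $O(\log^2 n)$ approximation for the single-processor problem with unit-time tasks. Using spreading metrics, Even, Naor, Rao, and Schieber [7] obtained $O(\log n\log\log n)$, and Rao and Richa [13] obtained $O(\log n)$. Charikar, Hajiaghayi, Karloff, and Rao [5] improved this to $O(\sqrt{\log n}\log\log n)$. With unboundedly many processors, the problem is the layer assignment problem of graph drawing, solved by Gansner et al. [9].

The bound (1) for makespan is due to Graham [10] and Brent [4]. The closest result to our question is that of Chekuri, Motwani, Natarajan, and Stein [6], who prove (1) for weighted completion time under precedence constraints. For that objective it never hurts to run a task early. For the storage-time product it can hurt, because the task's output must then be kept longer.

Parallel *peak* storage has been studied extensively. Blumofe and Leiserson [3] and Blelloch, Gibbons, and Matias [2] bound it for fast schedules in terms of the sequential peak. Eyraud-Dubois et al. [8] prove trade-offs between peak storage and makespan. Alwen and Serbinenko [1] study storage summed over time, in a model with unbounded parallelism and recomputation.

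We know of no earlier study of (1) for the storage-time product. The only bound we know to have been available is the factor $m$ obtained by using a single processor.

### 1.2 Energy and random sweeps

To keep $m$ processors busy, a schedule must overlap the sequential stretches of one call with the parallel work of other calls. We give each call sequential stretches of $R$ very different lengths. If at most $R$ calls are in progress, we find a stretch of one call, inside it a shorter stretch of a second, and so on, until no call is left to supply work.

The resulting holes may take up only an $R^{-O(R)}$ fraction of the time. However, they increase the sum of squares of the local work densities. This *energy* is bounded, and different depths of the recursion add to it at disjoint time scales. So in a deep recursion, most depths must be expensive. The accounting is a standard energy increment argument.

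For the general upper bound, we regard a task's positions in the two extreme schedules as a point in the plane, and sweep these points in a random direction. The analysis is a discrete form of Kaufman's argument for projections [11]. For recursive programs we combine software pipelining [14] with random delays, as used by Leighton, Maggs, and Rao [12].

### 1.3 Overview

Section 2 defines the problem. Section 3 relates the estimate in (1) to spreading metrics. Section 4 proves the lower bound, Section 5 gives the algorithm for general graphs, and Section 6 treats regular recursions.

## 2 The Problem

### 2.1 Storage-Time Product on $m$ Processors

Let $G(V,E)$ be a directed acyclic graph with $n$ tasks and nonnegative arc weights $w(u,v)$. An *$m$-schedule* is a map $t:V\to\mathbb Z$ that takes each value at most $m$ times and has $t(v)\ge t(u)+1$ for every arc $(u,v)$. The *lifetime* of the arc is $t(v)-t(u)$, and the *cost* of the schedule is

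$$\mathrm{cost}(t)=\sum_{(u,v)\in E}w(u,v)\,\bigl(t(v)-t(u)\bigr).$$

The least cost is $\mathrm{OPT}_m$. For $m=1$ we may take $t$ to be a topological ordering. (The formula displayed in [13] omits both ends of an arc, which lowers every cost by $\sum_e w(e)$. We use the convention that agrees with linear arrangement.)

For $m=\infty$ only difference constraints remain. They form a totally unimodular system, so an optimal $\infty$-schedule can be found in polynomial time.

### 2.2 Uniform Recursions

A *uniform recursion of depth $d$* is the last graph in a sequence $P_0,\dots,P_d$ of acyclic graphs of the following form.

Each $P_j$ has a unique source, its *entry*, and a different unique sink, its *exit*. For $j\ge1$, the graph $P_j$ is obtained from an acyclic graph, its *body*, by replacing $a_j\ge1$ of the nodes with copies of $P_{j-1}$. Arcs into a replaced node go to the entry of the copy, and arcs out of it leave from the exit. We call the replaced nodes *subcalls* and the remaining nodes *own tasks*.

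Each $P_j$ has one arc of weight $w_j\ge0$ from its entry to its exit, which models a stack frame. All arcs other than frames have weight zero.

The copies of $P_j$ inside $P_d$ are the *$j$-calls*. The lifetime of a call is the lifetime of its frame. We write $p_j$ for the number of tasks in $P_j$, and $h_j$ for the number of tasks on its longest path.

## 3 The Brent Estimate

Let $B_m=\mathrm{OPT}_1/m+\mathrm{OPT}_\infty$.

**Lemma 3.1** *$\mathrm{OPT}_m\ge\max\{\mathrm{OPT}_1/m,\ \mathrm{OPT}_\infty\}\ge B_m/2$.*

**Proof:** Every $m$-schedule is an $\infty$-schedule. For the other bound, list the tasks of an $m$-schedule step by step, in random order within each step. An arc of lifetime $L$ gets expected length at most

$$\tfrac{m-1}{2}+m(L-1)+\tfrac{m-1}{2}+1=mL.\qquad\blacksquare$$

The natural spreading metric relaxation for $m$ processors minimizes $\sum w(u,v)D(u,v)$ over pseudometrics $D$ on $V$, subject to

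$$D(u,v)\ge1\quad\text{for all }(u,v)\in E, \tag{2}$$

$$\sum_{u\in U}D(u,v)\ge\frac{|U|^2-m^2}{4m}\quad\text{for all }v\in U\subseteq V. \tag{3}$$

Every $m$-schedule gives a feasible solution $D(u,v)=|t(u)-t(v)|$.

Now let $\sigma$ be an optimal ordering and $\tau$ an optimal $\infty$-schedule, and put

$$D(u,v)=|\sigma(u)-\sigma(v)|/m+|\tau(u)-\tau(v)|.$$

The first term satisfies (3) and the second satisfies (2). Hence the value of the relaxation is at most $B_m$, and any lower bound on $\mathrm{OPT}_m/B_m$ is a lower bound on its integrality gap.

## 4 The Lower Bound

### 4.1 The Construction

Let $R\ge2$ be a power of two, and set

$$q=8R^3,\qquad d=8q^{R+1},\qquad N_j=d^{\,j},\qquad N=N_d .$$

Fix any $m\ge2d$. The graph $P_0$ consists of an entry, $m$ parallel *base tasks*, and an exit. The *volume* of a set of tasks is its number of base tasks divided by $m$.

To define $P_j$ for $j\ge1$, put $U_i=8q^iN_{j-1}$ for $0\le i\le R$.

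* A *0-block* is one fork task followed by eight parallel copies of $P_{j-1}$.
* For $1\le i\le R$, an *$i$-block* consists of $q$ copies of the $(i-1)$-block in series, followed by a path of $U_i/R$ tasks. This path is the *delay* of the block.
* $P_j$ consists of $q$ copies of the $R$-block in series.

In a series composition, every sink of one part has an arc to the unique source of the next. We take $w_0=0$ and $w_1=\dots=w_d=1$. The graph $P_d$ is two-terminal series-parallel, and in particular planar.

An $i$-block has volume $U_i$, and $P_j$ has volume $N_j$. The body of $P_j$ has $d$ subcalls and $d/8$ fork tasks. For each $1\le i\le R$, the delays of its $i$-blocks contain $N_j/R$ tasks in total, so the body has $N_j$ delay tasks.

Thus $h_0=3$ and $h_j=(d/8)(1+h_{j-1})+N_j$, which gives $h_j\le3N_j$. By the same count, $P_j$ has at most $(2+9j/8)N_j\le mN_j$ tasks that are not base tasks. So $p_j\le2mN_j$.

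There are $N/N_j$ calls of depth $j$. With unboundedly many processors, running every task as early as possible gives each of them lifetime less than $h_j$. An ordering in which every call is contiguous gives each of them lifetime less than $p_j$. Therefore

$$B_m\le2dN+3dN=5dN. \tag{4}$$

### 4.2 The Analysis

Fix an arbitrary $m$-schedule. For a finite set $X$ of steps, let $\mathrm{vol}(X)$ be the volume of the tasks run during $X$. Then $\mathrm{vol}(X)\le|X|$.

For a power of two $\lambda$, a *$\lambda$-interval* is a set of steps $\{k\lambda,\dots,(k+1)\lambda-1\}$ with $k\in\mathbb Z$. Let $f_\lambda(s)=\mathrm{vol}(I)/\lambda$, where $I$ is the $\lambda$-interval containing step $s$. Define the *energy*

$$e(\lambda)=\sum_s f_\lambda(s)^2 .$$

Since $0\le f_\lambda\le1$ and $\sum_s f_\lambda(s)=N$, we have $0\le e(\lambda)\le N$. For $\lambda'\le\lambda$, the function $f_\lambda$ is the average of $f_{\lambda'}$ over each $\lambda$-interval. Hence

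$$e(\lambda')-e(\lambda)=\sum_s\bigl(f_{\lambda'}(s)-f_\lambda(s)\bigr)^2. \tag{5}$$

With depth $j$ we associate the scales $\lambda_i=4R^2U_i$, for $0\le i\le R$. These are powers of two, and the delay of an $i$-block has exactly $2\lambda_{i-1}$ tasks. Put $\Delta_j=e(\lambda_0)-e(\lambda_R)$.

The scales of depth $j$ run from $32R^2N_{j-1}$ to $N_j/(2R)$, so different depths have disjoint ranges of scales. By (5) the energy is monotone in the scale, and so

$$\sum_{j=1}^d\Delta_j\le N. \tag{6}$$

Let $c_j$ be the total lifetime of the $j$-calls. The cost of the schedule is $c_1+\dots+c_d$.

**Lemma 4.1** *If $c_j\le RN/8$, then $\Delta_j>N/q^{R+1}$.*

**Proof:** Say that a $j$-call is *active* in an interval if one of its base tasks runs there. Suppose that $\Delta_j\le N/q^{R+1}$. We construct sets of steps $X_R\supseteq X_{R-1}\supseteq\dots\supseteq X_0$ such that:

(a) $X_i$ is a union of $\lambda_i$-intervals, each with at most $i$ active calls;

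(b) $|X_i|\ge N/(2q^{R-i})$;

(c) $f_{\lambda_R}\ge1/R$ on $X_i$.

We first note a consequence of these properties. By (b), $\Delta_j\le2|X_i|/q\le|X_i|/(4R^2)$. By (a), $X_i$ is a union of $\lambda_0$-intervals. So (c), (5), and the Cauchy–Schwarz inequality give

$$\mathrm{vol}(X_i)=\sum_{s\in X_i}f_{\lambda_0}(s)\ \ge\ \frac{|X_i|}{R}-\sqrt{|X_i|\,\Delta_j}\ \ge\ \frac{|X_i|}{2R}. \tag{7}$$

For $i=0$ this is a contradiction. Every base task belongs to a $j$-call, and no call is active in $X_0$, so $\mathrm{vol}(X_0)=0$. It remains to construct the sets.

*The set $X_R$.* A $j$-call has volume $N_j$, so its lifetime $L$ is at least $N_j\ge2\lambda_R$. It is therefore active in at most $L/\lambda_R+2\le2L/\lambda_R$ of the $\lambda_R$-intervals. Summing over the calls,

$$\sum_{\lambda_R\text{-intervals }I}|I|\cdot(\text{number of calls active in }I)\ \le\ 2c_j\ \le\ RN/4 .$$

The intervals with more than $R$ active calls thus have total length at most $N/4$, and hence total volume at most $N/4$. The intervals with $0<\mathrm{vol}(I)<|I|/R$ have total length at most $RN/4$, and hence also total volume at most $N/4$.

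Let $X_R$ be the union of the remaining intervals of positive volume. It satisfies (a) and (c), and $|X_R|\ge\mathrm{vol}(X_R)\ge N/2$.

*From $X_i$ to $X_{i-1}$.* Let $I\subseteq X_i$ be a $\lambda_i$-interval of positive volume. By (a), some $j$-call $Q$ runs volume at least $\mathrm{vol}(I)/R$ in $I$. So $Q$ runs base tasks from at least $\mathrm{vol}(I)/(RU_i)$ of its $i$-blocks in $I$. These blocks are in series, and hence the delay of each of them, except possibly the last, is run entirely within $I$.

Every base task of $Q$ either precedes or follows the whole of such a delay. Each delay therefore gives at least $2\lambda_{i-1}$ consecutive steps in which $Q$ runs no base task. These steps contain a $\lambda_{i-1}$-interval, which has at most $i-1$ active calls. We put one such interval into $X_{i-1}$ for each delay. The length obtained from $I$ is at least

$$\Bigl(\frac{\mathrm{vol}(I)}{RU_i}-1\Bigr)\frac{U_i}{2R}=\frac{\mathrm{vol}(I)}{2R^2}-\frac{|I|}{8R^3}.$$

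This bound holds trivially if $\mathrm{vol}(I)=0$. Summing over $I$ and using (7),

$$|X_{i-1}|\ \ge\ \frac{|X_i|}{4R^3}-\frac{|X_i|}{8R^3}=\frac{|X_i|}{q}.$$

So $X_{i-1}$ satisfies (a) and (b), and it inherits (c). ■

By (6) and Lemma 4.1, at most $q^{R+1}=d/8$ depths have $c_j\le RN/8$. Every $m$-schedule therefore costs at least

$$\frac{7d}{8}\cdot\frac{RN}{8}\ \ge\ \frac{dRN}{10}.$$

With (4), this gives $\mathrm{OPT}_m\ge(R/50)B_m$.

Finally, take $m=2d$. Then $d^{\,d}\le n\le4d^{\,d+1}$, so $\log\log n=\Theta(\log d)=\Theta(R\log R)$. We have proved the following.

**Theorem 4.2** *There is an infinite family of series-parallel graphs, with unit-time tasks and arc weights in $\{0,1\}$, and for each graph a number $m$ of processors, such that*

$$\frac{\mathrm{OPT}_m}{\mathrm{OPT}_1/m+\mathrm{OPT}_\infty}=\Omega\Bigl(\frac{\log\log n}{\log\log\log n}\Bigr).$$

*The ratio is also $\Omega(\log m/\log\log m)$. The same bounds hold for the integrality gap of the relaxation (2)–(3).*

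## 5 The Algorithm

Let $G$ be any acyclic graph with $n\ge3$ tasks. We are given a topological ordering $\sigma:V\to\{1,\dots,n\}$ and an $\infty$-schedule $\tau$. Let $b=1+\lceil\sqrt{\ln n}\,\rceil$. Choose $\kappa\in[1,b]$ so that $\ln\kappa$ is uniformly distributed, and define

$$\phi(v)=\kappa\,\sigma(v)/m+\tau(v).$$

Let $r(v)$ be the rank of $v$ when the tasks are sorted by $\phi$, with ties broken by $\sigma$. The algorithm returns

$$t(v)=\lfloor\phi(v)\rfloor+\lfloor r(v)/m\rfloor .$$

Along an arc, $\phi$ increases by at least $1$ and $r$ increases, so $t$ increases by at least $1$. Both terms of $t$ are nondecreasing in the rank. So tasks with the same value of $t$ have the same value of $\lfloor r/m\rfloor$, and there are at most $m$ of them. Thus $t$ is an $m$-schedule.

**Lemma 5.1** *For every arc $(u,v)$,*

$$\mathbf E[t(v)-t(u)]\le\Bigl(b+6+\frac{4(1+\ln n)}{\ln b}\Bigr)\delta,\qquad\text{where}\quad\delta=\frac{\sigma(v)-\sigma(u)}m+\tau(v)-\tau(u).$$

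**Proof:** We have $\delta\ge1$ and $\phi(v)-\phi(u)\le\kappa\delta$. Hence

$$t(v)-t(u)\le(b+2)\delta+\frac{r(v)-r(u)}m. \tag{8}$$

Say that a task $z\ne u$ *interferes* if $0\le\phi(z)-\phi(u)\le\kappa\delta$. Then $r(v)-r(u)$ is at most the number of interfering tasks. Write $x_z=|\sigma(z)-\sigma(u)|/m$. At most $4m\delta$ tasks $z\neq u$ have $x_z<2\delta$.

Suppose that $x_z\ge2\delta$, and that $z$ interferes for two values $\kappa_1<\kappa_2$. The corresponding values of $\phi(z)-\phi(u)$ both lie in $[0,\kappa_2\delta]$, and they differ by $(\kappa_2-\kappa_1)x_z$. So $\kappa_1/\kappa_2\ge1-\delta/x_z$, and therefore $\ln\kappa_2-\ln\kappa_1\le2\delta/x_z$.

Such a task thus interferes with probability at most $2\delta/(x_z\ln b)$. Since $\sum_{z\ne u}1/x_z\le2m(1+\ln n)$, we obtain

$$\mathbf E[r(v)-r(u)]\le4m\delta+\frac{4m\delta(1+\ln n)}{\ln b}.$$

Substituting into (8) proves the lemma. ■

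The factor in Lemma 5.1 is $O(\log n/\log\log n)$. It remains to remove the randomness. The schedule changes with $\kappa$ only when two values of $\phi$ cross or one of them passes an integer. There are $O(bn^2)$ such values of $\kappa$, and all are rational. We try one value in each of the open intervals into which they divide $[1,b]$, and keep the cheapest schedule.

**Theorem 5.2** *For any acyclic graph of unit-time tasks and any $m$, a topological ordering $\sigma$ and an $\infty$-schedule $\tau$ can be combined in polynomial time into an $m$-schedule of cost*

$$O\Bigl(\frac{\log n}{\log\log n}\Bigr)\cdot\bigl(\mathrm{cost}(\sigma)/m+\mathrm{cost}(\tau)\bigr).$$

*In particular, $\mathrm{OPT}_m=O(\log n/\log\log n)\cdot B_m$.*

For unit-time tasks, the algorithm of [5] finds in randomized polynomial time a topological ordering of cost $O(\sqrt{\log n}\log\log n)\cdot\mathrm{OPT}_1$. We combine it with an optimal $\tau$ and apply Lemma 3.1.

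**Corollary 5.3** *The minimum storage-time product problem for unit-time tasks on $m$ processors, with $m$ part of the input, has a randomized polynomial time $O(\log^{3/2}n)$ approximation algorithm.*

## 6 Regular Recursions

In this section we show that Theorem 4.2 is nearly best possible for recursions of the kind used to prove it. Let $\ell_j$ be the number of tasks of $P_j$ that lie in 0-calls, so that $\ell_j=a_j\ell_{j-1}$.

**Definition 6.1** *A uniform recursion is $C$-regular for $m$ processors if (i) for each $j\ge1$, no path in the body of $P_j$ contains more than $a_j/8$ subcalls, and (ii) for each $j\ge0$, we have $p_j+mh_j\le C\ell_j$.*

The recursion of Section 4 is 5-regular. Condition (i) forces $a_j\ge8$, so a regular recursion has depth $d\le\log_8n$. We assume $d\ge2$, and set

$$\beta=8\ln d,\qquad M=\lceil4\beta\rceil+13 .$$

### 6.1 The Pipeline

We first ignore the number of processors. A *timing* gives each task $v$ a real start time $s(v)$, with $s(v)\ge s(u)+1$ on every arc $(u,v)$. The task occupies $[s(v),s(v)+1)$. A call is *open* from the start of its entry until the end of its exit.

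**Lemma 6.2** *For a $C$-regular recursion there are periods $\pi_0,\dots,\pi_d$ with*

$$C\ell_j/m\le\pi_j\le(1+1/d)^j\,C\ell_j/m$$

*such that the following holds for each $j$. Any finite number of independent copies of $P_j$, numbered from $0$, have a timing in which:*

1. *copy $i$ runs within $[i\pi_j,(i+M)\pi_j)$;*
2. *for every $j'\le j$, each $j'$-call is open for time at most $M\pi_{j'}$, and at most $M$ of the $j'$-calls are open at any moment.*

**Proof:** We use induction on $j$. Note that property 1 implies property 2 for $j'=j$. For $j=0$, let $\pi_0=C\ell_0/m\ge h_0$, and run copy $i$ as fast as possible starting at time $i\pi_0$.

For $j\ge1$, write $a=a_j$ and measure time in units of $\pi_{j-1}$. We will assign distinct nonnegative integers to the subcalls of all the copies. The subcall assigned $k$ is timed as copy $k$ of the induction hypothesis, so it runs within $[k,k+M)$. Property 2 is then inherited for $j'<j$.

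*Laying out one body.* Give each subcall a *lag* of $M+1$, and each own task a lag of $1/\pi_{j-1}$. Let $y(v)$ be the largest total lag of the nodes that precede $v$ on a path in the body. By (ii), $h_j\le C\ell_j/m\le a\pi_{j-1}$. Together with (i), this gives

$$y(v)+\mathrm{lag}(v)\le a\bigl((M+1)/8+1\bigr).$$

Sort the nodes by $y$, and let $\rho(v)$ be the number of subcalls before $v$ in this order. Define $\psi(v)=2y(v)+\beta\rho(v)$. Let $\psi^+(v)=\psi(v)+\beta$ for a subcall, and $\psi^+(v)=\psi(v)$ for an own task. The intervals $J(v)=[\psi(v),\psi^+(v))$ are disjoint.

Put $K=\lceil(M+1)/4+2+\beta\rceil$. The choice of $M$ gives $2K\le M$. For every node $u$, and every arc $(u,v)$ of the body,

$$\psi^+(u)+2\,\mathrm{lag}(u)\le aK,\qquad\psi^+(u)+2\,\mathrm{lag}(u)\le\psi(v). \tag{9}$$

*Overlapping the copies.* Cut $[0,aK]$ into $K$ segments of length $a$. Choose $z_1,\dots,z_K$ independently and uniformly from $[0,a)$. For $x$ in the $k$th segment and $i\in\mathbb Z$, let

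$$g_i(x)=x+z_1+\dots+z_k+ia .$$

The map $g_i$ is increasing, does not shrink distances, and has its range in $[ia,(i+2K)a]$.

Let $\Lambda(x)$ be the number of pairs $(i,v)$, over all $i\in\mathbb Z$ and all subcalls $v$, such that $x\in g_i(J(v))$. The function $\Lambda$ has period $a$, and its integral over a period is $\beta a$.

The partial sums $z_1+\dots+z_k$ are independent and uniform modulo $a$. So for fixed $x$, the value $\Lambda(x)$ is a sum of $K$ independent indicator variables, one per segment, with total mean $\beta$. By the Chernoff bound,

$$\Pr[\Lambda(x)<\beta/2]\le e^{-\beta/8}=1/d .$$

We may therefore fix the $z_k$ so that $\Lambda<\beta/2$ on at most a $1/d$ fraction of each period.

*Setting the clock.* Define

$$F(x)=\int_0^x\max\{\Lambda(x')/\beta,\ 1/2\}\,dx' .$$

Then $F(x+a)=F(x)+A$ for a constant $A$ with $a\le A\le(1+1/d)a$. Let $T_i=F\circ g_i$. For $x\le x'$ we have

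$$T_i(x')-T_i(x)\ge(x'-x)/2. \tag{10}$$

Start each own task $v$ of copy $i$ at time $T_i(\psi(v))$.

For a subcall $v$ of copy $i$ and an integer $k\ge1$, assign the subcall to $k$ to the extent

$$\frac1\beta\,\bigl|\{x\in g_i(J(v)):\ k-1\le F(x)<k\}\bigr| ,$$

where $|\cdot|$ denotes length. Each subcall is assigned to total extent $1$. Since $F'\ge\Lambda/\beta$ almost everywhere, each integer receives total extent at most $1$.

By the integrality of bipartite matching, we can match the subcalls to distinct integers, using only pairs of positive extent. If subcall $v$ of copy $i$ is matched to $k$, then

$$T_i(\psi(v))\le k\le T_i(\psi^+(v))+1 .$$

Thus every node $u$ of copy $i$, whether an own task or a subcall, runs within

$$\bigl[\,T_i(\psi(u)),\ \ T_i(\psi^+(u))+\mathrm{lag}(u)\,\bigr).$$

By (9) and (10), it ends before any successor starts, and no later than $T_i(aK)$. So copy $i$ runs within $[iA,(i+2K)A)$. Since $2K\le M$, property 1 holds with $\pi_j=A\pi_{j-1}$, and this period satisfies the stated bounds. ■

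We now turn the timing of a single copy of $P_d$ into an $m$-schedule. First round all start times down. This preserves the precedence constraints and gives each $j$-call lifetime at most $M\pi_j$. A call whose entry is now at or before step $k$, and whose exit is at or after step $k$, was open just before time $k+1$. So each step lies within at most $M$ calls of each depth.

Next replace every step that has $x>m$ tasks by $\lceil x/m\rceil$ steps. This adds at most $n/m\le C\ell_d/m$ steps in all. There are $\ell_d/\ell_j$ calls of depth $j$, so their total lifetime is at most

$$\frac{\ell_d}{\ell_j}\,M\pi_j+\frac{MC\ell_d}{m}\ \le\ \frac{4MC\ell_d}{m}.$$

On one processor, every $j$-call has lifetime at least $p_j-1\ge\ell_j/2$. Hence $\mathrm{OPT}_1\ge\frac12\ell_d\sum_jw_j$, and our schedule costs at most $8MC\cdot\mathrm{OPT}_1/m$.

**Theorem 6.3** *For a uniform recursion of depth $d\ge2$ that is $C$-regular for $m$ processors,*

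$$\mathrm{OPT}_m=O(C\log d)\cdot B_m=O(C\log\log n)\cdot B_m .$$

For 5-regular recursions of depth at most $d$, the worst value of $\mathrm{OPT}_m/B_m$ therefore lies between $\Omega(\log d/\log\log d)$ and $O(\log d)$.

## 7 Conclusion

We showed that the storage-time product on $m$ processors is not within a constant factor of Brent's estimate, even on series-parallel graphs. The natural spreading metric relaxation misses the additional cost as well. Rao and Richa [13] bound the gap of the spreading metric for planar linear arrangement by $O(\log\log n)$. For parallel storage-time product, a gap of nearly that order actually occurs on planar graphs.

For general graphs, the worst ratio $\mathrm{OPT}_m/B_m$ lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log n/\log\log n)$. The proof in Section 6 uses the fact that all calls of one depth are identical, so that they can be overlapped periodically. Whether a bound polynomial in $\log\log n$ holds for all task graphs remains open.
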